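# Quantile Rules for Combination Treatments Under Growing Budget Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a single treatment, the optimal individualized treatment rule under a budget is a waiting list cut off at a quantile. For combinations of $K$ interacting treatments, the optimal rule solves a multi-choice knapsack problem, and a larger budget may take a treatment away from a subject. We ask how much is lost by using one waiting list of subject–treatment pairs for all budgets. Throughout, costs are additive, the budget limits the average cost, and lotteries are allowed. Suppose that unions of feasible combinations are feasible and that adding a treatment never lowers the conditional mean outcome. We construct a list that retains at least $85\%$ of the optimal gain over no treatment at every budget, for any $K$ and any costs. No guarantee valid for all $K$ can exceed $\sqrt3/2\approx86.6\%$. Without these two assumptions, the best guarantee is exactly $1/K$, and it is $(1+o(1))\log\log K/\log K$ for equal costs. The $85\%$ guarantee extends, with explicit error terms, to finite cohorts with estimated effects and hard budget constraints.

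## 1. Introduction

Treatment programs are often expanded in stages, and the eventual budget is seldom known at the start. With one treatment this causes no difficulty. Subjects are ranked by their treatment effects, and those above a budget-dependent quantile are treated (Bhattacharya and Dupas, 2012; Luedtke and van der Laan, 2016). The same list is optimal for every budget.

Xu, Fu and Qu (2023) study budgets for combination treatments. Their double encoder model separates additive effects from interaction effects. They point out that the quantile solution is no longer available, and solve a multi-choice knapsack problem instead. However, the solutions at different budgets need not be compatible. A subject may receive one drug under a small budget and a different drug under a large one. Such a change may be clinically undesirable, and the cost of a treatment already delivered cannot be recovered. This raises the question of how much value the best quantile rule actually loses.

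There are two related lines of work. The first concerns solution paths for treatment allocation. Sverdrup et al. (2023), building on Sinha and Zoltners (1979), characterize optimal multi-arm rules by thresholding incremental cost-benefit ratios. Along their path, an upgrade replaces the previous arm and refunds its cost. Gilster and Tang (2026) study prioritization when the treatment levels are cumulative and their order is given.

The second line is incremental maximization, which seeks an ordering whose prefixes are all nearly optimal (Bernstein et al., 2022). Under a cardinality constraint, Bienkowski et al. (2026) obtain about $0.728$ of the optimum for monotone submodular objectives. Disser et al. (2023) obtain about $0.564$ by randomization for the larger class of accountable objectives. Those problems impose a hard constraint on a single set, and no constant guarantee is possible under general complementarity or general costs (Disser et al., 2021). A population budget permits averaging across subjects, so the possible guarantees are different. We are not aware of earlier bounds for this setting. The standard tool, randomized doubling (Chrobak et al., 2008; Lin et al., 2010), can be adapted to give $1-1/e\approx0.632$; see Section S2.

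In this paper, we assign each subject a random increasing sequence of combinations, which we call a ladder, and merge the ladders into one list. Our contributions are as follows. First, for monotone effects on a union-closed feasible set, we place the rungs according to both cost and marginal return, and obtain the guarantee $0.85$. Neither submodularity nor comparable costs are required. Second, we show that no method which only adds treatments can guarantee more than $\sqrt3/2$ for all $K$. We do not determine the exact constant between these two numbers. Third, for arbitrary effects and feasible sets, we determine the best guarantee exactly for general costs and asymptotically for equal costs. Fourth, we give a version of the first guarantee for estimated effects, uniformly over all budgets.

Section 2 sets up the problem, and Section 3 constructs the rule. Section 4 states the guarantees, and Section 5 discusses open questions. All proofs are in the supplementary materials at the end.

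## 2. Notations and Background

Let $X$ denote the covariates. We identify a combination $a\in\mathcal A\subset\{0,1\}^K$ with a subset of $\{1,\dots,K\}$, and assume that the empty combination $0$ is feasible. Treatment $k$ costs $c_k>0$, and $c(a)=\sum_{k\in a}c_k$. The treatment effects are
$$
\delta(x,a)=\mathbb E\{Y(a)-Y(0)\mid X=x\},
$$
and are assumed integrable. In the double encoder model, $\delta(x,a)=\alpha(x)^T\{\beta(a)-\beta(0)\}$, where $\beta$ is the sum of an additive and an interactive encoder. Our guarantees place no restriction on the dimension of the encoders.

A rule $d(X,U)\in\mathcal A$ may use a lottery $U$ drawn independently of the subject. Its gain and cost are
$$
G(d)=\mathbb E\,\delta\{X,d(X,U)\},\qquad \mathcal C(d)=\mathbb E\,c\{d(X,U)\}.
$$
Thus $G(d)$ is the value of $d$ minus the value of treating nobody. For $B>0$, the benchmark is
$$
G^*(B)=\sup\{G(d):\mathcal C(d)\le B\},
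$$
and $G^*(\infty)=\mathbb E\max_a\delta(X,a)$. A family of rules $\{d_B\}_{B>0}$ is **nested** if $\mathcal C(d_B)\le B$ and $d_B(X,U)\subset d_{B'}(X,U)$ whenever $B\le B'$.

A **quantile rule** is specified by finite scores $S_k(X,U)\ge0$ that do not depend on the budget. Its cutoff is
$$
t_B=\inf\Big\{t\ge0:\sum_kc_k\,\mathbb P(S_k>t)\le B\Big\}.
$$
A subject receives $\{k:S_k>t_B\}$. If $t_B>0$ and money remains, subjects are upgraded to $\{k:S_k\ge t_B\}$ until the cost equals $B$. The order of these upgrades is given by one further uniform lottery, which is the same for all budgets.

Quantile rules are nested. They solve the budget problem for the additive working effects $\sum_{k\in a}c_kS_k$. All our positive results use quantile rules, while all our impossibility results apply to every nested family.

**Example.** Two treatments cost $1$ and $3$. For every subject, their effects are $1$ and $2$, and their joint effect is $2$. Then $G^*(1)=1$ and $G^*(3)=2$. If a fraction $p$ receives the first treatment at budget $1$, a nested family satisfies
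$$
G(d_1)\le p+2(1-p)/3,\qquad G(d_3)\le 1+(3-p)/3.
$$
These bounds sum to $8/3$. Hence at one of the two budgets, at most $8/9$ of the optimal gain is retained.

The main result uses the following assumption.

**Assumption 1.** (a) $\mathcal A$ is closed under unions. (b) $\delta(x,a)\le\delta(x,a')$ for all $x$ and all feasible $a\subset a'$.

Part (b) allows arbitrary synergy and redundancy. We measure departures from it by
$$
h(x)=\max_{a,a'\in\mathcal A:\ a\subset a'}\{\delta(x,a)-\delta(x,a')\}\ge0 .
$$

## 3. Methodology

Section 3.1 reduces the construction of a quantile rule to a problem about one subject. Section 3.2 gives the proposed solution to that problem, and Section 3.3 describes the implementation.

### 3.1 From Ladders to Quantile Rules

A **ladder** $\mathcal L(x,U)$ is a subset of $\mathcal A$ that contains $0$ and is totally ordered by inclusion. Consider the least concave majorant of the points $(c(b),\delta(x,b))$, $b\in\mathcal L$. Its strictly increasing part has vertices $0=b^{(0)}\subset\dots\subset b^{(m)}$ and slopes $\lambda_1>\dots>\lambda_m>0$. We call $b^{(j)}\setminus b^{(j-1)}$ a step, and give each treatment in it the score $\lambda_j$. All other treatments receive score $0$.

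The resulting quantile rule always selects a member of the ladder, so it is feasible. Its performance is governed by the expected net benefit at price $t\ge0$,
$$
N(x,t)=\mathbb E_U\max_{b\in\mathcal L(x,U)}\{\delta(x,b)-t\,c(b)\}.
$$

**Lemma 1.** *Let $\rho,\theta>0$ and let $\Delta(X)$ be integrable. Suppose that*
$$
N(x,t)\ge\rho\,\delta(x,a)-\theta t\,c(a)-\Delta(x)\quad\text{for all }x,\ a\in\mathcal A,\ t\ge0. \tag{1}
$$
*Then the associated quantile rule satisfies $G(d_{\theta B})\ge\rho\,G^*(B)-\mathbb E\Delta(X)$ for every $B>0$.*

This is the Lagrangian argument used by Sverdrup et al. (2023), applied to the ladder. The remaining task is to find one random ladder that works at all prices.

### 3.2 Construction of the Ladder

Suppose that Assumption 1(a) holds, and fix $x$. Let $f$ be the least concave majorant of all the points $(c(a),\delta(x,a))$, $a\in\mathcal A$, and let $\bar z$ be its smallest maximizer. If $\bar z=0$, take $\mathcal L=\{0\}$. Otherwise, the left derivative $g$ of $f$ is positive and nonincreasing on $(0,\bar z]$. It is the subject's marginal return on spending.

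Let $U_1,U_2$ be independent and uniform on $(0,1)$. For $z\in[0,\bar z]$, choose adjacent vertices $a^-,a^+$ of $f$ with $c(a^-)\le z\le c(a^+)\le\bar z$. Set $a(z)=a^+$ if
$$
U_2<\frac{z-c(a^-)}{c(a^+)-c(a^-)},
$$
and $a(z)=a^-$ otherwise. The expected cost of $a(z)$ is $z$, and its expected effect is $f(z)$.

Given a nondecreasing index $\psi$ on $(0,\bar z]$, define
$$
z_j=\sup\{z\in(0,\bar z]:\psi(z)\le j+U_1\},\qquad b_j=\bigcup_{i\le j}a(z_i),\qquad j\in\mathbb Z, \tag{2}
$$
where $\sup\emptyset=0$. The ladder consists of $0$ and the finitely many distinct rungs $b_j$. We propose the index
$$
\psi(z)=\tfrac16\log z-\tfrac23\log g(z). \tag{3}
$$

Closely spaced rungs waste money on treatments that are soon superseded, while widely spaced rungs omit useful combinations. The first term of (3) spaces the rungs geometrically in cost, as in randomized doubling. The second term concentrates them where the marginal return drops, since a combination at such a point is optimal over a wide range of prices.

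**Lemma 2.** *Under Assumption 1(a), let $\psi$ be nondecreasing and integrable, let $w\in\mathbb R$, and put $\nu(z)=\{w-\psi(z)\}_+$. For every $t\ge0$, the ladder (2) satisfies*
$$
N(x,t)\ge\int_0^{\bar z}\big[g(z)\min\{1,\nu(z)\}-t\,\nu(z)\big]\,dz-h(x).
$$

### 3.3 Estimation and Implementation

Let $x_1,\dots,x_n$ be a cohort, and let $\hat\delta$ be any estimate of the effects with $\hat\delta(x,0)=0$. For instance, $\hat\delta$ may come from a fitted double encoder model.

**Algorithm 1.**

1. For each subject, compute $f$ from $\hat\delta$, and draw the ladder (2)–(3) with independent lotteries.
2. Compute the steps of each ladder and their slopes, using $\hat\delta$.
3. Sort the steps of all subjects by decreasing slope, breaking ties in a fixed order.
4. At budget $B$, administer the longest initial segment of the list whose total cost is at most $nB$.

The resulting allocations $\hat d_B$ are nested, and they meet the budget for every realization of the lotteries. Only the last step depends on $B$.

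## 4. Theoretical Guarantees

We first treat monotone effects, then arbitrary interactions, and finally estimated effects.

### 4.1 Value Bounds for Monotone Effects

**Theorem 1.** *Under Assumption 1(a), the quantile rule defined by (2)–(3) satisfies*
$$
G(d_B)\ge0.85\,G^*(B)-\mathbb E\,h(X)\qquad\text{for every }B>0 .
$$
*In particular, under Assumption 1 it retains at least $85\%$ of the optimal gain at every budget.*

The constant does not depend on the number of treatments, the costs, the covariate distribution or the order of the interactions. The next theorem shows that it is within $0.017$ of the best possible constant.

**Theorem 2.** *For every $K$, there are costs and effects on $\mathcal A=\{0,1\}^K$ satisfying Assumption 1 such that every nested family has*
$$
\inf_{B>0}\frac{G(d_B)}{G^*(B)}\le\frac{\sqrt3}{2}+\frac{2-\sqrt3}{2K}.
$$

In the example behind Theorem 2, a combination is exactly as effective as its best component. This is the model of independent drug action studied in oncology by Palmer and Sorger (2017). Thus redundancy alone produces nearly the largest possible loss.

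One can also ask how much extra money removes the loss entirely. The answer is the constant of randomized online bidding (Chrobak et al., 2008), and the following result transfers that constant to the present problem.

**Proposition 1.** *Under Assumption 1, the index $\psi(z)=\log z$ gives a quantile rule with $G(d_{eB})\ge G^*(B)$ for every $B>0$. For each $\theta<e$, there is a problem satisfying Assumption 1 in which no nested family has $G(d_{\theta B})\ge G^*(B)$ for every $B>0$.*

### 4.2 Value Bounds for Arbitrary Interactions

We now drop Assumption 1, so that treatments may be antagonistic or incompatible.

**Theorem 3.** *Let the feasible set $\mathcal A\ni0$ and the effects be arbitrary, and let $K\ge2$.*

*(a) There is a quantile rule with $G(d_B)\ge G^*(B)/K$ for every $B$. No larger fraction can be guaranteed by nested families over all problems with $K$ treatments.*

*(b) Suppose that all costs are equal, and let $H>0$ solve $H-\log(1+H)=\log K$. There is a quantile rule with*
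$$
G(d_B)\ge\frac{\log(1+H)}{H}\,G^*(B)\qquad\text{for every }B.
$$
*As $K\to\infty$, the best fraction that nested families can guarantee for equal costs is $(1+o(1))\log\log K/\log K$.*

*(c) There is a quantile rule whose value reduction satisfies $G^*(B)-G(d_B)\le G^*(\infty)/e$ for every $B$. For nested families and $K$ treatments, the constant $1/e$ cannot be replaced by any number below $(1-1/K)^K$. Hence $1/e$ is the best constant valid for all $K$.*

The three parts use different rules. The worst cases in (a) and (c) already occur in a double encoder model with a constant covariates encoder and an interactive encoder consisting of one ReLU node.

### 4.3 Value Bound with Estimated Effects

Let $G_n$ and $G_n^*$ denote the gain and the benchmark when $X$ is uniform on the cohort. The benchmark allows lotteries, so it is at least the optimum of the multi-choice knapsack problem. We treat $\hat\delta$ as fixed and write
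$$
\varepsilon_n=\frac1n\sum_{i=1}^n\max_{a\in\mathcal A}|\hat\delta(x_i,a)-\delta(x_i,a)|,\qquad M=\max_{i,a}\hat\delta(x_i,a).
$$

**Theorem 4.** *Suppose that the feasible set and the true effects satisfy Assumption 1. Then Algorithm 1 satisfies*
$$
\mathbb E\sup_{B>0}\big\{0.85\,G_n^*(B)-G_n(\hat d_B)\big\}\le4\varepsilon_n+\frac{5M}{\sqrt n},
$$
*where $G_n(\hat d_B)$ is the gain of the realized allocation, and the expectation is over the lotteries.*

The estimated effects need not be monotone. Since the supremum is inside the expectation, the budget may be chosen after the list has been drawn.

## 5. Discussion

When treatments can be combined freely and additions are harmless, a single waiting list can replace the separate knapsack solutions for all budgets. The worst-case loss of the best list is between $1-\sqrt3/2\approx13.4\%$ and $15\%$ of the optimal gain. Interactions must still be estimated, because they determine the ladders. Our results give no guarantee for a ranking obtained by fitting main effects alone.

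Several questions remain. First, we conjecture that $\sqrt3/2$ is the exact constant under Assumption 1, but we have not proved this. Second, our lists depend on the cost vector and address one budget constraint. Separate supply limits for different treatments would require a new argument. Third, computing $f$ may require enumerating $\mathcal A$, as does the knapsack algorithm of Xu, Fu and Qu (2023).

## Supplementary Materials

Ties between combinations are broken by a fixed ordering of $\mathcal A$, so all constructions are measurable. We suppress $x$ when it is fixed. In the impossibility proofs, all subjects have the same effects and $\mathcal A=\{0,1\}^K$.

### S1. Proof of Lemma 1

The set $\{k:S_k>t\}$ maximizes $\delta(x,b)-tc(b)$ over the ladder for every $t\ge0$. So does $\{k:S_k\ge t\}$ when $t>0$. Let $t=t_{\theta B}$. Either $t=0$ or $\mathcal C(d_{\theta B})=\theta B$, and therefore
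$$
G(d_{\theta B})=\theta tB+\mathbb E N(X,t).
$$
For any rule $d$ with $\mathcal C(d)\le B$, substitute $a=d(X,U)$ in (1) and take expectations. This gives
$$
G(d_{\theta B})\ge\rho G(d)+\theta t\{B-\mathcal C(d)\}-\mathbb E\Delta(X)\ge\rho G(d)-\mathbb E\Delta(X).
$$
Taking the supremum over $d$ proves the lemma. ∎

### S2. Proof of Lemma 2

Let $J$ be the largest integer with $J+U_1\le w$. By (2),
$$
\delta(b_J)\ge\delta\{a(z_J)\}-h,\qquad c(b_J)\le\sum_{i\le J}c\{a(z_i)\}.
$$
Averaging over $U_2$ gives
$$
N(t)\ge\mathbb E\Big\{f(z_J)-t\sum_{i\le J}z_i\Big\}-h .
$$
Since $\psi$ is nondecreasing,
$$
f(z_J)=\int_0^{\bar z}g(z)\,\mathbb I\{\psi(z)\le J+U_1\}\,dz,\qquad
\sum_{i\le J}z_i=\int_0^{\bar z}\#\{i:\psi(z)\le i+U_1\le w\}\,dz .
$$
The variable $J+U_1$ is uniform on $(w-1,w]$, so the indicator has mean $\min\{1,\nu(z)\}$. The count has mean $\nu(z)$. Tonelli's theorem completes the proof. ∎

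For comparison, take $\psi(z)=\log z$ and $w=\log z^*$ with $0<z^*\le\bar z$. Then $\int\nu=z^*$ and $\int\min(1,\nu)=(1-1/e)z^*$. Chebyshev's integral inequality on $(0,z^*)$ gives $\int g\min(1,\nu)\ge(1-1/e)f(z^*)$. This is the doubling guarantee mentioned in Section 1.

### S3. Proof of Theorem 1

We verify (1) with $\rho=0.85$, $\theta=1$ and $\Delta=h$. The case $\bar z=0$ is trivial. For $t=0$, let $w\to\infty$ in Lemma 2.

Fix $t>0$, and let $z^*$ maximize $0.85f(z)-tz$ on $[0,\bar z]$. Since $\delta(a)\le f[\min\{c(a),\bar z\}]$ for every $a$, it suffices to prove
$$
N(t)\ge0.85f(z^*)-tz^*-h. \tag{4}
$$
If $z^*=0$, this follows from $N(t)\ge0$. Assume that $z^*>0$, and write
$$
\gamma=g(z)/t,\qquad u=\log(z^*/z).
$$
By concavity, $\gamma\ge1/0.85$ for $z<z^*$, and $\gamma\le1/0.85$ for $z>z^*$.

Apply Lemma 2 with $w=\frac16\log z^*-\frac23\log t+\frac4{15}$. Then
$$
\nu=\tfrac23\,(\log\gamma+0.4+u/4)_+ .
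$$
Inequality (4) follows once we show that $\int_0^{\bar z}\ell(z)\,dz\le0$, where
$$
\ell=(0.85\gamma-1)\,\mathbb I(z<z^*)-\gamma\min(1,\nu)+\nu .
$$
We bound $\ell$ by a function of $u$ alone.

**Step 1: the range $z<z^*$.** Here $u>0$ and $\gamma>1$, so the positive part in $\nu$ can be dropped. If $\nu\ge1$, then $\ell=\nu-1-0.15\gamma$. Since $\log\gamma-0.225\gamma\le-1-\log0.225<0.492$,
$$
\tfrac32\ell+0.225=u/4-0.875+\log\gamma-0.225\gamma\le u/4-0.383. \tag{5}
$$
If $\nu<1$, then $\ell=(\gamma-1)(0.85-\nu)-0.15$. Hence
$$
\tfrac32\ell+0.225\le\Lambda(0.875-u/4),\qquad \Lambda(s):=\max_{y\ge1}\,(y-1)(s-\log y). \tag{6}
$$

The function $\Lambda$ is convex and nondecreasing, being a maximum of nondecreasing affine functions. The maximand is concave in $y$, so its first-order condition gives
$$
\Lambda(\log y+1-1/y)=(y-1)^2/y\qquad(y\ge1).
$$
We use three instances of this identity.

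| $y$ | $\log y+1-1/y$ is at least | $(y-1)^2/y$ is at most |
|---|---|---|
| $1.630$ | $0.8750$ | $0.244$ |
| $1.456$ | $0.6875$ | $0.143$ |
| $1.261$ | $0.4375$ | $0.055$ |

Let $\phi(u)$ interpolate linearly between the points $(0,0.244)$, $(0.75,0.143)$ and $(1.75,0.055)$, and continue with slope $1/4$ for $u\ge1.75$. Then $\Lambda(0.875-u/4)\le\phi(u)$. This follows from convexity for $u\le1.75$, and from monotonicity for larger $u$. Also $u/4-0.383\le\phi(u)$ for all $u\ge0$.

Thus (5) and (6) both give $\frac32\ell\le\phi(u)-0.225$. Integration by parts yields
$$
\int_0^\infty\phi(u)e^{-u}du
=0.244-\frac{0.101}{0.75}(1-e^{-0.75})-0.088(e^{-0.75}-e^{-1.75})+\frac{e^{-1.75}}4<0.191 .
$$
Since $z=z^*e^{-u}$, we obtain
$$
\frac3{2z^*}\int_0^{z^*}\ell\,dz<0.191-0.225=-0.034. \tag{7}
$$

**Step 2: the range $z>z^*$.** Here $u<0$ and $\gamma\le1/0.85$, so $\nu<1$ and $\ell=\nu(1-\gamma)$. Using $1-\gamma\le-\log\gamma$ and the arithmetic–geometric mean inequality,
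$$
\tfrac32\ell\le(\log\gamma+0.4+u/4)_+\,(-\log\gamma)_+\le\frac{(1.6+u)_+^2}{64}.
$$
Therefore
$$
\frac3{2z^*}\int_{z^*}^{\bar z}\ell\,dz\le\frac1{64}\int_0^{1.6}(1.6-v)^2e^v\,dv=\frac{e^{1.6}-3.88}{32}<0.034. \tag{8}
$$

Adding (7) and (8) proves (4). The theorem follows from Lemma 1. ∎

### S4. Proof of Theorem 2

We use the following consequence of summation by parts. If $q>1$, $C_0=0$ and $C_j\le\theta q^j$ for $1\le j\le K$, then
$$
\sum_{j=1}^Kq^{-j}(C_j-C_{j-1})\le\theta\{1+(K-1)(1-1/q)\}. \tag{9}
$$

Put $\xi=1+\sqrt3$ and $q=\xi+2$. Let $c_k=q^k$, and let $\delta(a)=\max_{k\in a}\xi^k$ with $\delta(0)=0$. Assumption 1 holds, and $G^*(q^i)\ge\xi^i$.

Consider a nested family at the budgets $q,q^2,\dots,q^K$, with gains $G_i$ and costs $C_i\le q^i$. Let $p_{jk}$ be the probability that, among these budgets, treatment $k$ is first assigned at $q^j$. By nestedness,
$$
C_j-C_{j-1}=\sum_kq^kp_{jk}.
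$$
Every combination satisfies $\delta(a)\le\xi^{i-1}+\sum_{k\in a,\,k\ge i}(\xi^k-\xi^{i-1})$. Take expectations at budget $q^i$, divide by $\xi^i$ and sum over $i$. This gives
$$
\sum_{i=1}^K\frac{G_i}{\xi^i}\le\frac K\xi+\sum_{j\le k}p_{jk}\sum_{l=0}^{k-j}(\xi^l-\xi^{-1}).
$$
For $0\le i\le m$ we have $m+1-i\le2^{m-i}$. The binomial theorem therefore gives
$$
\sum_{l=0}^m(\xi^l-\xi^{-1})=(1-\xi^{-1})\sum_{i=0}^m(m+1-i)\xi^i\le(1-\xi^{-1})\,q^m .
$$
Combining these displays with (9),
$$
\frac1K\sum_{i=1}^K\frac{G_i}{\xi^i}
\le\frac1\xi+\frac{1-\xi^{-1}}K\sum_{j=1}^Kq^{-j}(C_j-C_{j-1})
\le1-\frac{\xi-1}{\xi q}\Big(1-\frac1K\Big).
$$
Finally, $(\xi-1)/(\xi q)=1-\sqrt3/2$. At least one of the $K$ ratios is no larger than their average. ∎

### S5. Proof of Proposition 1

**Sufficiency.** Let $\delta(a)>0$, since otherwise (1) is trivial. Put $z^*=\min\{c(a),\bar z\}$ and $w=1+\log z^*$. Then $\nu\ge1$ on $(0,z^*]$, and
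$$
\int_0^{\bar z}\nu\,dz\le\int_0^{ez^*}\log(ez^*/z)\,dz=ez^*.
$$
Lemma 2 gives $N(t)\ge f(z^*)-etz^*\ge\delta(a)-et\,c(a)$. Now apply Lemma 1 with $\theta=e$.

**Necessity.** For $K\ge2$, put $\epsilon=K^{-1/2}$, $q=e^\epsilon$ and $\eta=K^{-2}$. Let $c_k=q^k$ and $\delta(a)=1-\eta^{\max a}$, where $\max\emptyset=0$. Assumption 1 holds.

Suppose that a nested family has the stated property, and write $D_i=d_{\theta q^i}$ and $D_0=\emptyset$. Then $\mathbb E\,\eta^{\max D_i}\le\eta^i$, so Markov's inequality gives $\mathbb P(\max D_i<i)\le\eta$. Hence, with probability at least $1-1/K$, we have $\max D_i\ge i$ for all $i\le K$.

On this event, define $k_0=0$ and $k_l=\max D_{k_{l-1}+1}$, stopping when $K$ is reached. The sequence is strictly increasing, and treatment $k_l$ is assigned no later than stage $k_{l-1}+1$. Using $e^s\ge es$,
$$
\sum_{j=1}^Kq^{-j}\{c(D_j)-c(D_{j-1})\}\ge\sum_lq^{k_l-k_{l-1}-1}\ge e^{1-\epsilon}\epsilon K .
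$$
The left side is always nonnegative. By (9), its expectation is at most $\theta(1+\epsilon K)$. Thus
$$
\theta\ge\Big(1-\frac1K\Big)e^{1-\epsilon}\frac{\epsilon K}{1+\epsilon K},
$$
and the right side tends to $e$ as $K\to\infty$. ∎

### S6. Proof of Theorem 3

**Construction of the rules.** We use ladders $\{0,A\}$ with one random feasible combination $A$. For every event $E$ determined by the lottery,
$$
N(t)\ge\mathbb E\big[\{\delta(A)-tc(A)\}\,\mathbb I_E\big]. \tag{10}
$$
In each part we verify (1) for $a\ne0$, the case $a=0$ being trivial.

(a) Order the treatments so that $c_1\le\dots\le c_K$. Let $A_k$ be the most effective feasible subset of $\{1,\dots,k\}$, and take $A=A_J$ with $J$ uniform on $\{1,\dots,K\}$. For $k=\max a$, we have $\delta(A_k)\ge\delta(a)$ and $c(A_k)\le Kc_k\le Kc(a)$. Taking $E=\{J=k\}$ in (10) gives $N(t)\ge\delta(a)/K-tc(a)$.

(b) Normalize the costs to $1$. Let $\log Z$ be uniform on $[0,H]$, and let $A$ be the most effective feasible combination of cost at most $Z$. Take $E=\{c(a)\le Z\le(1+H)c(a)\}$. Since $(1+H)K=e^H$,
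$$
\mathbb P(E)=\frac{\log(1+H)}H,\qquad \mathbb E(Z\,\mathbb I_E)=c(a).
$$
On $E$ we have $\delta(A)\ge\delta(a)$ and $c(A)\le Z$. Hence $N(t)\ge\mathbb P(E)\,\delta(a)-tc(a)$. Note that $H\sim\log K$ as $K\to\infty$.

(c) Let $v=\max_a\delta(a)$, and assume that $v>0$, since otherwise the ladder $\{0\}$ suffices. Give $Z$ the density $1/z$ on $[v/e,v]$. This distribution is familiar from minimax regret pricing (Bergemann and Schlag, 2008). Let $A$ be the cheapest feasible combination with effect at least $Z$. On $E=\{Z\le\delta(a)\}$ we have $c(A)\le c(a)$, and $\mathbb E(Z\,\mathbb I_E)=\{\delta(a)-v/e\}_+$. Hence $N(t)\ge\delta(a)-v/e-tc(a)$.

Lemma 1 now gives all three guarantees.

**Optimality.** Take disjoint nonempty combinations $a_1,\dots,a_m$ with costs $B_i=q^{i-1}$ and effects $v_i=R^{i-m}$, where $1<R\le q$. Let every other combination have a nonpositive effect. Then $G^*(B_i)\ge v_i$ and $G^*(\infty)=1$.

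Given a nested family, let $\pi_k$ be the probability that a subject receives exactly $a_k$ at one of the budgets $B_1,\dots,B_m$. A chain contains at most one of the $a_k$, so $\sum_k\pi_k\le1$. For $k>i$, the effect of $a_k$ per unit cost is at most $(R/q)v_i/B_i$. Therefore
$$
G(d_{B_i})\le\sum_{k\le i}\pi_kv_k+\frac Rq\,v_i. \tag{11}
$$
Dividing by $v_i$ and averaging over $i$ gives
$$
\min_i\frac{G(d_{B_i})}{v_i}\le\frac{R}{m(R-1)}+\frac Rq. \tag{12}
$$

For (a), take $m=K$, $a_i=\{i\}$ and $q=R^2$. The bound (12) tends to $1/K$ as $R\to\infty$.

For (b), let $K$ be large and take
$$
q=\lceil\log K\rceil,\qquad m=\lfloor\log K/\log q\rfloor,\qquad R=\sqrt{\log\log K}.
$$
Let the $a_i$ be disjoint blocks of $q^{i-1}$ treatments with unit costs. They exist because $\sum_{i\le m}q^{i-1}\le q^m\le K$. The bound (12) is $(1+o(1))\log\log K/\log K$.

For (c), take $m=K$, $a_i=\{i\}$ and $R=K/(K-1)$. Define $\omega_i=v_1/v_i-v_1/v_{i+1}$ for $i<K$, and $\omega_K=v_1/v_K$. These weights are nonnegative and sum to one, and
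$$
\sum_{i\ge k}\omega_i=\frac{v_1}{v_k},\qquad\sum_i\omega_iv_i=v_1+\frac{K-1}K\,v_1 .
$$
By (11), $\sum_i\omega_iG(d_{B_i})\le v_1+R/q$. Hence at some budget the value reduction is at least
$$
\frac{K-1}K\,v_1-\frac Rq=\Big(1-\frac1K\Big)^K-\frac Rq .
$$
Letting $q\to\infty$ proves the claim.

In (a) and (c), one may take $\delta(a)=\sum_{k\in a}v_k-2(|a|-1)_+$. This is an additive term plus one ReLU node, and it is nonpositive when $|a|\ge2$. ∎

### S7. Proof of Theorem 4

Write $\hat G_n$ and $\hat G_n^*$ for the gain and the benchmark computed from $\hat\delta$. Let
$$
N_i(t)=\max_{b\in\mathcal L_i}\{\hat\delta(x_i,b)-tc(b)\},\qquad
D=\sup_{t\ge0}\Big|\frac1n\sum_i\{N_i(t)-\mathbb EN_i(t)\}\Big| .
$$
The random functions $N_i$ are independent, continuous and nonincreasing, with values in $[0,M]$.

Fix $B$, and let $t$ be the slope of the first omitted step, with $t=0$ if no step is omitted. Each subject's allocation attains $N_i(t)$. If $t>0$, the unspent money is less than the cost of the first omitted step. That cost multiplied by $t$ is the estimated effect of the step, which is at most $M$. In either case,
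$$
\hat G_n(\hat d_B)\ge tB+\frac1n\sum_iN_i(t)-\frac Mn .
$$

By Assumption 1(b), the cohort average of the function $h$ computed from $\hat\delta$ is at most $2\varepsilon_n$. Section S3, applied to $\hat\delta$, establishes (1) for the deterministic functions $\mathbb EN_i$ at every price. As in Section S1, it follows that
$$
\hat G_n(\hat d_B)\ge0.85\,\hat G_n^*(B)-2\varepsilon_n-D-M/n .
$$
Replacing $\hat\delta$ by $\delta$ changes every gain by at most $\varepsilon_n$. Hence, simultaneously for all $B$,
$$
0.85\,G_n^*(B)-G_n(\hat d_B)\le3.85\,\varepsilon_n+D+M/n. \tag{13}
$$

It remains to bound $\mathbb ED$. Let $\sigma_1,\dots,\sigma_n$ be independent random signs. Symmetrization and the identity $N_i(t)=\int_0^M\mathbb I\{N_i(t)>s\}\,ds$ give
$$
\mathbb ED\le\frac2n\int_0^M\mathbb E\sup_{t\ge0}\Big|\sum_i\sigma_i\,\mathbb I\{N_i(t)>s\}\Big|\,ds .
$$
For fixed $s$ and fixed ladders, the sets $\{i:N_i(t)>s\}$ are nested in $t$. The supremum is therefore at most the maximum absolute value of an $n$-step simple random walk. By Doob's $L^2$ inequality, its expectation is at most $2\sqrt n$. Thus $\mathbb ED\le4M/\sqrt n$, and (13) proves the theorem. ∎

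## References

Bergemann, D. and Schlag, K. (2008). Pricing without priors. *Journal of the European Economic Association*, 6.

Bernstein, A., Disser, Y., Groß, M. and Himburg, S. (2022). General bounds for incremental maximization. *Mathematical Programming*, 191.

Bhattacharya, D. and Dupas, P. (2012). Inferring welfare maximizing treatment assignment under budget constraints. *Journal of Econometrics*, 167.

Bienkowski, M., Blikstad, J., Byrka, J., Costa, M., Disser, Y. and Lutz, A. (2026). Incremental submodular maximization: better than greedy. arXiv:2606.28558.

Chrobak, M., Kenyon, C., Noga, J. and Young, N. E. (2008). Incremental medians via online bidding. *Algorithmica*, 50.

Disser, Y., Klimm, M., Lutz, A. and Weckbecker, D. (2021). Fractionally subadditive maximization under an incremental knapsack constraint with applications to incremental flows. arXiv:2106.14454.

Disser, Y., Klimm, M., Schewior, K. and Weckbecker, D. (2023). Incremental maximization via continuization. arXiv:2305.01310.

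Gilster, O. E. and Tang, S. (2026). Precedence-aware resource allocation: extending the AUTOC framework to multi-level treatments. arXiv:2610.34812.

Lin, G., Nagarajan, C., Rajaraman, R. and Williamson, D. P. (2010). A general approach for incremental approximation and hierarchical clustering. *SIAM Journal on Computing*, 39.

Luedtke, A. R. and van der Laan, M. J. (2016). Optimal individualized treatments in resource-limited settings. *International Journal of Biostatistics*, 12.

Palmer, A. C. and Sorger, P. K. (2017). Combination cancer therapy can confer benefit via patient-to-patient variability without drug additivity or synergy. *Cell*, 171.

Sinha, P. and Zoltners, A. A. (1979). The multiple-choice knapsack problem. *Operations Research*, 27.

Sverdrup, E., Wu, H., Athey, S. and Wager, S. (2023). Qini curves for multi-armed treatment rules. arXiv:2306.11979.

Xu, Q., Fu, H. and Qu, A. (2023). Optimal individualized treatment rule for combination treatments under budget constraints. arXiv:2303.11507.
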